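# Cautious Monotony and the Expressive Power of Ordered Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Nieuwenborgh and Vermeir proposed ordered logic programs as a base language for other extensions of answer set programming. We show that one postulate of nonmonotonic logic accounts for the reach of this proposal. Consider a semantics that selects a nonempty subset from every nonempty set of finite, polynomial-time recognizable candidates. Assume that selection is definable with a bounded number of quantifier alternations and can be checked in polynomial time with an NP oracle. If the semantics is cautiously monotonic, it has a randomized polynomial-time translation into ordered programs that yields exactly the selected candidates, up to auxiliary atoms and with exponentially small error. No preference relation needs to underlie the semantics. Ordered programs meet the same conditions, so they are complete for this class. If cautious monotony is replaced by the postulates Cut and Or, the class includes consistent disjunctive programs, and the result fails unless the polynomial hierarchy collapses. The proof rests on a search-to-decision theorem: for a definable, cautiously monotonic semantics, a randomized algorithm gets from any candidate to a selected one with polynomially many yes/no checks.

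**Keywords:** nonmonotonic reasoning, answer set programming, preference, cautious monotony, expressive power

## 1 Introduction

Many semantics for preference work in two stages. The first stage produces candidates, typically exponentially many, and the second selects among them. In the ordered logic programs of Van Nieuwenborgh and Vermeir (2006), the candidates are extended answer sets, and the selection favors those that satisfy the more important rules.

This mechanism is simple, yet its authors were able to express negation as failure, minimal models, ordered disjunction and database repairs with it. They suggested that it could serve as a common target for higher level formalisms. One attempt did not succeed: their translation of disjunctive programs with negation as failure can have too many preferred answer sets. This leaves the question of what separates the formalisms that order can express from those that it cannot.

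The $\Sigma_2^P$-completeness of ordered programs does not settle the question. A hardness reduction preserves the answer to one query and is free to introduce spurious solutions. A translation must produce all the intended solutions and no others.

We answer the question in terms of *cautious monotony* (Gabbay 1985; Kraus et al. 1990). For a selection mechanism, this postulate says that deleting rejected candidates never causes another rejected candidate to be selected. It is much weaker than the existence of a preference order.

**Example 1.** Suppose that a user is to be shown contrasting diagnoses of a system with three components. We select the diagnoses that belong to a pair at maximal Hamming distance. From $\{000,111,001,110\}$, all four are selected. If an observation excludes $111$, only $001$ and $110$ are selected. No preference relation behaves like this, since an unbeaten candidate such as $000$ would stay unbeaten when a competitor disappears. Still, the mechanism is cautiously monotonic, because deleting rejected diagnoses leaves the most distant pairs unchanged.

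Our main result, Theorem 1, is that *every cautiously monotonic selection semantics that is definable and checkable translates into ordered programs*. Here a selection semantics always selects something from a nonempty set. It is definable if selection can be stated with a bounded number of quantifier alternations, and checkable if a proposed solution can be verified in polynomial time with an NP oracle. The translation runs in randomized polynomial time and uses auxiliary atoms. The preferred answer set semantics belongs to this class and is therefore a most expressive member of it.

The main difficulty is to find one selected candidate when there is no order to descend along. We insert the candidates in a pseudorandom sequence. Whenever an insertion makes the current candidate lose its place, we switch to the newcomer, which cautious monotony guarantees to be selected at that moment. An argument from circuit complexity then shows that polynomially many switches suffice, although the sequence is exponentially long (Theorem 3).

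Three further results show the role of the hypotheses. With Cut and Or in place of cautious monotony, one obtains all consistent disjunctive programs, and these have no translation unless the polynomial hierarchy collapses (Theorem 5). Without definability, the search may need exponentially many checks (Theorem 4). A deterministic version of the translation would prove exponential circuit lower bounds for $\mathrm E^{\mathrm{NP}}$ (Theorem 6).

Section 2 introduces selection semantics. Section 3 develops the search algorithm and the translation. Section 4 treats disjunctive programs, other postulates and earlier work. Section 5 applies the result to database repair, and Section 6 lists open questions. The longer proofs are collected in the appendix.

## 2 Selection Semantics

### 2.1 Preliminaries and Notation

#### Ordered programs

We follow Van Nieuwenborgh and Vermeir (2006), restricted to finite ground programs. A *rule* has the form $l\gets\beta$ or, if it is a *constraint*, $\gets\beta$. Here $l$ is a literal and $\beta$ is a set of literals. An *interpretation* is a consistent set of literals. For a set of rules $R$, the *reduct* $R_M$ consists of the rules that the interpretation $M$ satisfies.

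A rule with head $l$ is *defeated* in $M$ if $M$ contains the head and the body of some rule with head $\neg l$. We call $M$ an *extended answer set* if it is the least set of literals closed under $R_M$ and every rule outside $R_M$ is defeated. This can be tested in polynomial time.

An *ordered program* $P=\langle R,<\rangle$ adds a strict partial order on $R$, in which smaller rules are more important. For extended answer sets, $M\sqsubseteq N$ means that for each $r\in R_N\setminus R_M$ there is an $r'\in R_M\setminus R_N$ with $r'<r$. This relation is a partial order, and its minimal elements are the *preferred answer sets*.

Each program comes with a list of *visible* atoms. The visible part of $M$ is the bit string that records which of them belong to $M$. We write $\mathit{Vis}(P)$ for the set of visible parts of the preferred answer sets of $P$.

#### Circuits

Circuits have AND and OR gates of unbounded fan-in, and negations, which do not count towards the depth. The size of a circuit is its number of wires. We identify subsets of a finite set with their characteristic vectors. Two known results will be used. The first is the usual iterated form of the switching lemma.

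**Fact 1** (Håstad 1986; Linial et al. 1993; see O'Donnell 2014, Section 4.5). *For every $d$ there is an integer $c\ge3$ with the following property. Let $\ell\ge2$, and let $f$ have a circuit of depth $d$ and size at most $2^\ell$. Independently leave each variable free with probability $\ell^{-c}$, and otherwise fix it by a fair coin. With probability at least $1-2^{-\ell}$, the restricted function has a decision tree of depth at most $\ell^c$.*

A distribution on bit strings is *$w$-wise independent* if every set of at most $w$ bits is uniformly distributed.

**Fact 2** (Braverman 2010). *For every $d$ there is a $c'$ with the following property. For a circuit of depth $d$ and size at most $2^s$, $s\ge2$, the acceptance probabilities under the uniform distribution and under any $s^{c'}$-wise independent distribution differ by at most $1/4$.*

### 2.2 Selection Functions and Cautious Monotony

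**Definition 1.** A **selection function** on a finite set $S$ assigns to each $T\subseteq S$ a set $C(T)\subseteq T$, which is nonempty whenever $T$ is. It is **cautiously monotonic** if, for all $T,U\subseteq S$,
$$C(U)\subseteq T\subseteq U\quad\text{implies}\quad C(T)\subseteq C(U).$$

Intuitively, $U$ is the set of candidates allowed by the current constraints, and a conclusion is a property shared by all of $C(U)$. The postulate says that adding a conclusion as a further constraint destroys no conclusions. It should not be confused with cautious monotony under the addition of facts to a program, as studied by Turner (2001).

**Example 2.** Selecting the minimal elements of a strict partial order is cautiously monotonic. Indeed, a rejected element of $U$ lies above a minimal one, and the latter is still present in $T$. Acyclicity is not enough. If $a$ beats $b$, $b$ beats $c$, and we select the unbeaten elements, then $C(\{a,b,c\})=\{a\}$ but $C(\{a,c\})=\{a,c\}$.

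We say that $x\in S\setminus T$ **spoils** $y$ at $T$ if $y\in C(T)\setminus C(T\cup\{x\})$. The search algorithm uses the postulate only through the next lemma.

**Lemma 1.** *Let $C$ be cautiously monotonic. If $x$ spoils $y$ at $T$, then $x\in C(T\cup\{x\})$.*

*Proof.* Otherwise $C(T\cup\{x\})\subseteq T\subseteq T\cup\{x\}$. Hence $y\in C(T)\subseteq C(T\cup\{x\})$, a contradiction. ∎

**Definition 2.** A **selection semantics** consists of a set of binary strings, called *instances*, and for each instance $u$:

- a length $n\ge1$, polynomially bounded in $|u|$, and a list of visible positions, both computable from $u$ in polynomial time;
- a set $S_u\subseteq\{0,1\}^n$ of *candidates*, where $x\in S_u$ can be decided from $u$ and $x$ in polynomial time;
- a selection function $C_u$ on $S_u$.

The set $\mathit{Sol}(u)$ of **solutions** consists of the visible parts of the elements of $C_u(S_u)$. The semantics satisfies a postulate if every $C_u$ does.

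We do not require that instances can be recognized. Thus a user may promise, for example, that a given relation is transitive. Algorithms have to be correct on instances only, and they are clocked so that their time bounds hold on all inputs.

**Definition 3.** A selection semantics is **definable** if there are a constant $j$ and a polynomial-time oracle machine $V$ such that, for all instances $u$, all $T\subseteq S_u$ and all $y\in S_u$,
$$y\in C_u(T)\iff\exists z_1\,\forall z_2\cdots Qz_j\;V^T(u,y,z_1,\dots,z_j),$$
where the $z_i$ have length polynomial in $|u|$.

A **check** is a question "$y\in C_u(S_u\cap D)$?", where the set $D$ is given by a circuit of arbitrary depth. The semantics is **checkable** if checks can be answered in polynomial time with an NP oracle.

Both conditions hold when a candidate is rejected just if some nondeterministic polynomial-time test, which may consult $T$, succeeds. This is the familiar guess-and-check pattern. They also hold when $y\in C_u(T)$ is decided by polynomially many adaptive tests of this kind, as in Example 1.

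## 3 Ordered Programs as a Target Language

### 3.1 Definitions and Basic Results

**Definition 4.** A **translation** of a selection semantics is a randomized algorithm that maps an instance $u$ and a number $t$ to an ordered program $P$, in time polynomial in $|u|+t$, such that
$$\Pr[\mathit{Vis}(P)=\mathit{Sol}(u)]\ge1-2^{-t}.$$

With $t=|u|+1$, a union bound shows that one choice of the random bits works for all instances of a given length. A translation can therefore be made deterministic and error-free by polynomial advice that depends only on $|u|$.

**Theorem 1.** *Every definable, checkable, cautiously monotonic selection semantics has a translation into ordered programs. The preferred answer set semantics is itself a definable, checkable, cautiously monotonic selection semantics.*

The proof is completed in Section 3.3. We first determine what a translation has to achieve. The following observation is implicit in the algorithm of Van Nieuwenborgh and Vermeir.

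**Lemma 2.** *A preferred answer set of an ordered program, if there is one, can be found in polynomial time with an NP oracle.*

*Proof.* List the rules along a linear extension of $<$, most important first. Use the oracle to find an extended answer set $M$ whose vector of satisfied rules is lexicographically greatest. If $N\sqsubset M$, the first rule on which $R_M$ and $R_N$ differ must belong to $R_N$, because no more important rule could compensate for it. This contradicts the choice of $M$. ∎

So a semantics can have a translation only if one of its solutions can be found with an NP oracle and random bits. For checkable semantics the converse also holds, by the following construction.

**Definition 5.** Let $\Phi(a,b,z)$ be a circuit with three groups of inputs, where $b=b_1\cdots b_q$. The ordered program $O(\Phi)$ has an atom for each input and each gate, and the two facts $p\gets$ and $\neg p\gets$ for each atom $p$. Its constraints say that each gate has the correct value and that the output is true. The rules are arranged in the levels below, where lower levels are more important.
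$$\begin{array}{c}
\text{all remaining facts}\\\hline
b_q\gets\\\hline
\vdots\\\hline
b_1\gets\\\hline
p\gets\qquad\neg p\gets\qquad(p\text{ in }a)\\\hline
\text{the constraints}
\end{array}$$

Intuitively, different values of $a$ are never compared, and for each of them $b$ is maximized.

**Lemma 3.** *The preferred answer sets of $O(\Phi)$ are the satisfying assignments $(a,b,z)$ of $\Phi$, extended by their gate values, in which $b$ is lexicographically greatest among the satisfying assignments with the same $a$.*

Lexicographic maximization can imitate an NP oracle, as shown by Krentel (1988). This gives the next result.

**Theorem 2.** *Let $A(e,a)$ be a polynomial-time predicate, and let $F(e,a)$ be computable in polynomial time with an NP oracle. Assume that the lengths of $a$ and $F(e,a)$ are polynomially bounded in $|e|$ and computable from $e$ in polynomial time. Then one can construct from $e$, in polynomial time, an ordered program $P$ with*
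$$\mathit{Vis}(P)=\{F(e,a)\mid A(e,a)\}.$$

*Proof.* We may assume that, whatever answers it receives, the machine for $F$ asks exactly $q$ satisfiability questions and then gives an output of the right length. Let $\Phi(a,b,z)$ test $A(e,a)$ and simulate the machine with the answers $b_1,\dots,b_q$. It also requires that $z$ contain the resulting output, and a satisfying assignment for the $i$th question whenever $b_i=1$. Let $P=O(\Phi)$, with the output bits visible.

Fix $a$ with $A(e,a)$. The sequence $b^*$ of true answers occurs in a satisfying assignment. Suppose that another sequence $b$ does too, and first differs from $b^*$ at position $i$. The $i$th question is the same in both simulations, so $b_i=1$ would imply $b_i^*=1$. Thus $b_i=0$ and $b_i^*=1$. Hence $b^*$ is lexicographically greatest, and Lemma 3 applies. ∎

### 3.2 Computing Selected Candidates

In this subsection we fix a definable, cautiously monotonic semantics. It need not be checkable. Let $u$ be an instance, write $S=S_u$ and $C=C_u$, and let $x_0\in S$. Put $X=S\setminus\{x_0\}$ and $m=|X|<2^n$. For $y\in S$ and $T\subseteq X$, let
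$$f_y(T)=1\iff y\in C(T\cup\{x_0\}).$$

For fixed arguments, the machine $V$ of Definition 3 is a decision tree of polynomial depth in the membership bits of $T$. Write this tree in disjunctive normal form and turn the quantifiers into gates, as in Furst et al. (1984). Then every $f_y$ has a circuit of depth $d=j+2$ and size at most $2^\ell$, where $\ell$ is a polynomial in $|u|$. We take $\ell\ge3n+5$ and, with $c$ from Fact 1, set
$$L=2\ell^{2c},\qquad k=18Ln.$$

Let $n'$ be the least number of the form $2\cdot3^i$ that is at least $2n+2$. For such $n'$, the field $\mathrm{GF}(2^{n'})$ has the explicit defining polynomial $\xi^{n'}+\xi^{n'/2}+1$. A function $h:\{0,1\}^n\to\{0,1\}^{n'}$ gives distinct *keys* to the strings of length $n$. We put $\kappa(x_0)=0$, and for $x\ne x_0$ we let $\kappa(x)-1$ be the number whose binary digits are $h(x)$ followed by $x$. Let
$$S[v]=\{x\in S\mid\kappa(x)\le v\}.$$
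Then $S[0]=\{x_0\}$ and $S[2^{n+n'}]=S$. The algorithm appears in Figure 1.

```
select(u, x0, h) {
  y = x0
  repeat k times {
    // invariant: y is in C(S[κ(y)])
    if (y is in C(S)) return y
    lo = κ(y);  hi = 2^(n+n')
    while (hi - lo > 1) {
      // y is in C(S[lo]) but not in C(S[hi])
      v = floor((lo + hi) / 2)
      if (y is in C(S[v])) lo = v else hi = v
    }
    y = the last n binary digits of hi - 1
  }
  return fail
}
```

*Figure 1. Following the spoilers.*

A candidate can lose and regain its place, as $000$ does in Example 1 when $111$ is inserted last. The bisection therefore finds some spoiler, but not necessarily the first one. For this reason we bound all possible sequences of spoilers.

**Definition 6.** Let $x_1,\dots,x_m$ be an ordering of $X$, and put $T_i=\{x_0,\dots,x_i\}$. A **chain** of length $k$ is a sequence $0=i_0<i_1<\dots<i_k\le m$ such that, for $1\le s\le k$, the candidate $x_{i_s}$ spoils $x_{i_{s-1}}$ at $T_{i_s-1}$.

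The first step is to show that, at a random set, a candidate has few spoilers. This is a version, for sets of a fixed size, of the low sensitivity of bounded-depth circuits (Linial et al. 1993).

**Lemma 4.** *Let $y\in S$ and $0<i<m$, and let $T$ be a uniformly random $i$-element subset of $X$. With probability at least $1-2(m+1)2^{-\ell}$, the fraction of the $x\in X\setminus T$ with $f_y(T\cup\{x\})\ne f_y(T)$ is at most $L/\min(i,m-i)$.*

Summed over all $i$, these fractions amount to only $O(Ln)$. This makes long chains unlikely.

**Lemma 5.** *A uniformly random ordering of $X$ has a chain of length $k$ with probability at most $1/8$.*

A uniformly random ordering is too large to write down. However, the existence of a chain is again a bounded-depth property, so limited independence suffices.

**Lemma 6.** *There is a polynomial $w=w(|u|)$ with the following property. Let $h$ be a uniformly random polynomial of degree less than $w$ over $\mathrm{GF}(2^{n'})$, evaluated on strings padded with zeros. Then the ordering of $X$ by keys has a chain of length $k$ with probability at most $1/2$.*

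**Theorem 3.** *For every definable, cautiously monotonic selection semantics there is a randomized polynomial-time algorithm, with an oracle for checks, that does the following. Given an instance $u$ and any $x_0\in S_u$, it returns either an element of $C_u(S_u)$ or "fail". It fails with probability at most $1/2$.*

*Proof.* Run the algorithm of Figure 1 with $h$ as in Lemma 6. The condition $\kappa(x)\le v$ has a circuit of polynomial size, so every test is a check. There are $O(kn)$ of them.

The invariant holds initially because $C(\{x_0\})=\{x_0\}$. When the bisection ends, $\mathit{hi}=\mathit{lo}+1$ and $y\in C(S[\mathit{lo}])\setminus C(S[\mathit{hi}])$. The sets $S[\mathit{lo}]$ and $S[\mathit{hi}]$ must then differ. So $S[\mathit{hi}]=S[\mathit{lo}]\cup\{x\}$ for the unique candidate $x$ with key $\mathit{hi}$, and this $x$ becomes the new value of $y$. It spoils the old value, so Lemma 1 restores the invariant.

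The keys of successive values of $y$ increase. If the algorithm fails, these values form a chain of length $k$, which has probability at most $1/2$ by Lemma 6. Any other output has been checked to lie in $C(S)$. ∎

An NP oracle supplies $x_0$, and failed runs can be repeated. Thus search saves a level of the polynomial hierarchy over guessing a candidate and checking it.

**Corollary 1.** *Suppose that the checks of a definable, cautiously monotonic selection semantics can be answered in polynomial time with a $\Sigma_i^P$ oracle, $i\ge1$. Then a selected candidate, if there is one, can be found without error in expected polynomial time with a $\Sigma_i^P$ oracle.*

### 3.3 The Translation

*Proof of Theorem 1.* Given $u$ and $t$, draw $h_1,\dots,h_t$ independently as in Lemma 6, and put $e=(u,h_1,\dots,h_t)$. Let $A(e,a)$ state that $a\in S_u$. For such $a$, compute $F(e,a)$ as follows.

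1. If $a\in C_u(S_u)$, output the visible part of $a$.
2. Otherwise find the lexicographically least $x_0\in S_u$, and run $\mathit{select}(u,x_0,h_i)$ for $i=1,\dots,t$. Output the visible part of the first candidate returned.
3. If all runs fail, output a string of zeros.

Since the semantics is checkable, this takes polynomial time with an NP oracle. Let $P$ be the program given by Theorem 2.

If $S_u=\emptyset$, both $\mathit{Vis}(P)$ and $\mathit{Sol}(u)$ are empty. Otherwise, step 1 gives $\mathit{Sol}(u)\subseteq\mathit{Vis}(P)$. The reverse inclusion holds unless all $t$ runs fail. As $x_0$ depends only on $u$, Theorem 3 bounds the probability of this by $2^{-t}$.

For the second statement, take ordered programs as instances and extended answer sets as candidates, with one bit for each literal. Select the $\sqsubseteq$-minimal elements of $T$. This is cautiously monotonic by Example 2. It is definable and checkable because $M\in T$ is selected just if no $N\in T$ satisfies the polynomial-time condition $N\sqsubset M$. ∎

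The resulting programs contain only facts and constraints, arranged in a linear sequence of levels. All their answer sets satisfy the most important rules, so they are *proper* in the sense of Van Nieuwenborgh and Vermeir. Several preferred answer sets may have the same visible part.

### 3.4 Dropping Definability

The algorithm of Figure 1 never looks at the formula that defines the semantics. One might therefore hope that postulates alone guarantee a short search. They do not, even if we add the two other postulates of preferential reasoning (Kraus et al. 1990):

- **Cut:** $C(U)\subseteq T\subseteq U$ implies $C(U)\subseteq C(T)$.
- **Or:** $C(T\cup U)\subseteq C(T)\cup C(U)$.

Both follow if a candidate that is rejected from a set is also rejected from all its supersets.

**Theorem 4.** *Let $n\ge20$ be a multiple of $5$, and let $S=\{0,1\}^n$. Consider any randomized algorithm that learns about $C$ only through at most $2^{n/10-2}$ questions "$y\in C(T)$?", with arbitrary $T\subseteq S$. There is a selection function $C$ satisfying cautious monotony, Cut and Or for which it finds an element of $C(S)$ with probability less than $1/2$.*

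The functions in the proof count candidates very precisely, which bounded-depth circuits of the relevant size cannot do.

## 4 Relationship to Other Approaches

### 4.1 Disjunctive Programs

The solutions of any checkable selection semantics form a $\Sigma_2^P$ relation. They can therefore be obtained as the visible parts of the answer sets of a disjunctive program, by the saturation construction of Eiter and Gottlob (1995). Without cautious monotony, the power of disjunction is really needed.

**Theorem 5.** *There is a definable, checkable selection semantics satisfying Cut and Or whose instances are the disjunctive programs that have an answer set, and whose solutions are their answer sets. If it has a translation into ordered programs, the polynomial hierarchy collapses.*

*Proof.* Encode the sets of literals of a program $u$ as $N$-bit numbers. Say that $z$ *refutes* $v$ if $v$ is not a consistent set closed under the Gelfond–Lifschitz reduct $u^v$, or if $z$ is a proper subset of $v$ that is closed under $u^v$. Then $v$ is an answer set just if nothing refutes it.

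The candidates are all $\langle v\rangle$ and all $\langle v,z\rangle$, padded to a common length, with $v$ visible. Let $\langle v,z\rangle$ beat $\langle v\rangle$ if $z$ refutes $v$. Let $\langle v+1\bmod 2^N\rangle$ beat every $\langle v,z\rangle$. Select the elements of $T$ that no element of $T$ beats.

A cycle of this relation would pass through every $\langle v\rangle$. This is impossible, since $\langle v\rangle$ is unbeaten when $v$ is an answer set. Hence we have a selection function. It is definable and checkable, and rejection persists in supersets, so Cut and Or hold. From the set of all candidates, it selects exactly the $\langle v\rangle$ for which $v$ is an answer set.

Suppose that there is a translation, and fix good random bits for each length. Given an arbitrary disjunctive program, translate it and look for a preferred answer set by Lemma 2. Accept if one is found and its visible part is an answer set of the given program. This decides the existence of answer sets in polynomial time with an NP oracle and polynomial advice. That problem is $\Sigma_2^P$-complete (Eiter and Gottlob 1995), so $\Sigma_2^P\subseteq\Pi_2^P/\mathrm{poly}$. By Yap (1983), the hierarchy collapses. ∎

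In particular, unless the hierarchy collapses, no polynomial-time construction removes the surplus answer sets that Van Nieuwenborgh and Vermeir encountered. This holds even with auxiliary atoms, and even for programs known to be consistent.

### 4.2 Preferential Models and Other Postulates

The correspondence between postulates for consequence and conditions on selection functions is classical; see Lehmann (2001). In choice theory, cautious monotony is known as Aizerman's axiom. Kraus et al. (1990) discuss three further postulates, which here take the following form.

- **Disjunctive Rationality:** $C(T)\subseteq C(T\cup U)$ or $C(U)\subseteq C(T\cup U)$.
- **Negation Rationality:** the same, for disjoint $T$ and $U$.
- **Rational Monotony:** $T\subseteq U$ and $C(U)\cap T\ne\emptyset$ imply $C(T)\subseteq C(U)$.

**Corollary 2.** *Assume that the polynomial hierarchy does not collapse. Let $\Pi$ be a set of postulates chosen from these three, Cut, Or and cautious monotony. All definable, checkable selection semantics satisfying $\Pi$ have translations into ordered programs if and only if $\Pi$ implies cautious monotony. This is the case just when $\Pi\not\subseteq\{\text{Cut},\text{Or}\}$.*

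*Proof.* Let $C(U)\subseteq T\subsetneq U$. As $C(U)\ne\emptyset$, Rational Monotony gives $C(T)\subseteq C(U)$. Negation Rationality, applied to $T$ and $U\setminus T$, gives the same conclusion, since $C(U\setminus T)$ is nonempty and disjoint from $C(U)$. Disjunctive Rationality implies Negation Rationality. By Example 2, Cut and Or do not imply cautious monotony. Now apply Theorems 1 and 5. ∎

The representation theorems of Kraus et al. also derive preference relations from postulates, and Costello (1998) studies which such relations circumscription can express. Those results concern representability, whereas Theorem 1 bounds the cost of the representation. Coste-Marquis et al. (2004) compare the succinctness of particular preference languages. The system *asprin* (Brewka et al. 2015) lets a user supply a strict order on answer sets by a program. Theorem 1 covers every strict order on answer sets of normal programs that is recognized in nondeterministic polynomial time, as well as selections that come from no order.

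### 4.3 Finding Minima and Random Insertion

For a linear order given by a circuit, it is known that the minimum can be found with random bits and an NP oracle (Korten and Pitassi 2024; Hirsch and Volkovich 2025). One repeatedly moves to an element with about half as many predecessors, and the same idea works for partial orders. This is the closest precedent for Corollary 1. It depends on a transitive relation, which a cautiously monotonic function need not have.

That special case also explains why our translation is randomized.

**Theorem 6.** *If every semantics in Theorem 1 has a deterministic polynomial-time translation, then $\mathrm E^{\mathrm{NP}}$ contains a language of circuit complexity $2^{\Omega(n)}$.*

*Proof.* Take as instances the circuits that define linear orders, and select the minimum. A deterministic translation, followed by Lemma 2, finds the minimum in polynomial time with an NP oracle. For other circuits, the oracle finds a violation of the order axioms. Korten and Pitassi (2024) reduce range avoidance to this task, where range avoidance asks for a string outside the range of a circuit with more outputs than inputs. Solving it in polynomial time with an NP oracle implies the stated lower bound (Korten 2021). ∎

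Violator spaces (Gärtner et al. 2008) also support randomized search without an order, but their sampling bounds depend on the size of a basis. Theorem 3 assumes no such bound. For functions satisfying cautious monotony and Or, Bando et al. (2025) compute all of $C(S)$ in time $O(|S|^3)$ from questions of the form "$C(T)=U$?". We find one element with a number of checks polynomial in $|u|$, while $|S|$ may be exponential. The count of increasing sequences in the proof of Lemma 5 follows an idea of Nguyen and Onak (2008).

## 5 Application: Policies for Repairing Databases

Let a database $D$ be a consistent set of literals, and let $\Gamma$ be a set of clauses over its atoms. The candidates are the databases over the same atoms that satisfy $\Gamma$. Van Nieuwenborgh and Vermeir give an ordered program for the candidates $y$ with subset-minimal $y\setminus D$. Theorem 1 allows far more general criteria.

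**Definition 7.** A **repair policy** of arity $g\ge1$ for $D$ and $\Gamma$ is a nondeterministic circuit that takes candidates $y,x_1,\dots,x_g$. If it accepts, then $x_1,\dots,x_g$ **supersede** $y$. The policy selects the elements of $T$ that are not superseded by elements of $T$. It is **smooth** if, for every set $T$ of candidates, each rejected element is superseded by selected ones.

**Example 3.** For $g=1$, the test $x_1\setminus D\subsetneq y\setminus D$ gives the usual repairs. For larger $g$, give each candidate $g-1$ costs. Let $x_1,\dots,x_g$ supersede $y$ if some convex combination of their cost vectors is strictly below that of $y$ in every component. This policy is smooth. Below such a combination lies a Pareto-minimal point of the convex hull of the cost vectors of $T$. By Carathéodory's theorem, that point is a combination, with positive weights, of at most $g$ of these vectors. By its minimality, none of the corresponding candidates is superseded.

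**Corollary 3.** *Given $D$, $\Gamma$, a smooth repair policy of any arity, and $t$, one can construct an ordered program whose preferred answer sets, restricted to the atoms of $D$, are exactly the selected repairs with probability at least $1-2^{-t}$. The time is polynomial in $t$ and the sizes of $D$, $\Gamma$ and the policy.*

*Proof.* Smoothness implies that something is selected from every nonempty set. If $C(U)\subseteq T\subseteq U$, each $y\in T\setminus C(U)$ is superseded by elements of $C(U)\subseteq T$, so $y\notin C(T)$. Rejection is a nondeterministic polynomial-time test. Hence Theorem 1 applies. ∎

## 6 Conclusions and Directions for Further Research

Up to randomized polynomial-time translation with auxiliary atoms, ordered programs are complete for the definable, checkable, cautiously monotonic selection semantics. Within that setting, a designer who verifies one postulate knows that order among rules can implement the semantics. Without the postulate, the same setting includes consistent disjunctive programs.

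Our translation is a general existence result, and the degree of its polynomial is large. It would be useful to know the optimal number of checks, starting with policies of arity two. The translation is also neither modular nor one-to-one, and we do not know which semantics admit such translations. Finally, Van Nieuwenborgh and Vermeir suggest hierarchies of preference orders. Corollary 1 holds at every level of the polynomial hierarchy and may yield a corresponding completeness theorem for them.

## Appendix: Proofs

**Lemma 3.** *The preferred answer sets of $O(\Phi)$ are the satisfying assignments, with their gate values, in which $b$ is lexicographically greatest for the given $a$.*

*Proof.* An extended answer set must satisfy or defeat every fact, so it contains $p$ or $\neg p$ for each atom $p$. It satisfies the constraints, since they cannot be defeated. Conversely, a total interpretation that satisfies the constraints is generated by its own facts, and these defeat the other facts. So the extended answer sets are the satisfying assignments with their gate values.

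Let $M\ne N$ be two of them. There are three cases.

- They differ on $a$. Then each satisfies a fact at the level of $a$ that the other does not, and they agree on all more important rules. They are incomparable.
- They agree on $a$ and first differ on $b$ at $b_i$, say with $b_i\in M$. Then $b_i\gets$ belongs to $R_M\setminus R_N$ and is more important than every rule in $R_N\setminus R_M$. Hence $M\sqsubset N$.
- They agree on $a$ and $b$. Then their reducts differ only at the least important level, where each has a fact that the other lacks. They are incomparable.

The lemma follows. ∎

**Lemma 4.** *For a uniformly random $i$-element set $T\subseteq X$, $0<i<m$, the fraction of the $x\in X\setminus T$ with $f_y(T\cup\{x\})\ne f_y(T)$ exceeds $L/\min(i,m-i)$ with probability at most $2(m+1)2^{-\ell}$.*

*Proof.* Call these $x$ *sensitive*, and let $\sigma(T)$ be their number. Put $p=i/m$, $r=\min(p,1-p)$, $\delta=\ell^{-c}$ and $H=\ell^c$. Note that $H\ge8$ and $L=2H/\delta$. Generate a random $T\subseteq X$ by treating each $x$ independently as follows.

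1. Make $x$ *active* with probability $2r$. Put an inactive $x$ in $T$ if $p>1/2$, and leave it out otherwise.
2. Make an active $x$ *free* with probability $\delta$. For the other active elements, decide membership by a fair coin.
3. For the free elements, decide membership by a fair coin.

Each $x$ then belongs to $T$ with probability $p$, independently.

Fixing variables in step 1 does not increase the size or depth of the circuit for $f_y$. Step 2 is the restriction of Fact 1. So, with probability at least $1-2^{-\ell}$, the function of the free elements has a decision tree of depth at most $H$. Every free sensitive element must be queried on the path that $T$ follows in this tree. If $Z$ is the number of free sensitive elements, we obtain
$$\Pr[Z>H]\le2^{-\ell}.$$

Now condition on $T$. The elements outside $T$ are free independently, each with probability $\theta=r\delta/(1-p)$. Thus $Z$ is binomial with mean $\mu=\theta\sigma(T)$. If $\mu\ge2H$, Chebyshev's inequality gives $\Pr[Z\le H\mid T]\le4/\mu\le1/2$. Consequently,
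$$\Pr[\theta\sigma(T)\ge2H]\le2\cdot2^{-\ell}.$$
The inequality $\theta\sigma(T)\ge2H$ is equivalent to $\sigma(T)\ge L(m-i)/\min(i,m-i)$.

Finally, $i$ is a most likely value of $|T|$, so $\Pr[|T|=i]\ge1/(m+1)$. Conditioning on this event makes $T$ a uniform $i$-element set and multiplies the bound by at most $m+1$. ∎

**Lemma 5.** *A uniformly random ordering of $X$ has a chain of length $k$ with probability at most $1/8$.*

*Proof.* Put $\lambda_0=1$, and $\lambda_i=L/\min(i,m-i)$ for $0<i<m$. Call $T_i$ *calm* if, for every $y\in S$, at most a fraction $\lambda_i$ of the candidates outside $T_i$ spoil $y$ at $T_i$. The set $T_0$ is always calm. By Lemma 4 and a union bound over $i$ and $y$, the probability that some $T_i$ with $i<m$ is not calm is at most
$$m(m+1)\cdot2(m+1)2^{-\ell}\le2^{3n+1-\ell}\le1/16.$$

Fix indices $0=i_0<i_1<\dots<i_k\le m$. Let $E_s$ be the event that $T_{i_s-1}$ is calm and $x_{i_s}$ spoils $x_{i_{s-1}}$ at this set. Reveal the ordering from left to right. The first $i_s-1$ elements determine $E_1,\dots,E_{s-1}$, the candidate $x_{i_{s-1}}$, and whether $T_{i_s-1}$ is calm. The next element is uniform among those that remain. So $E_s$ has conditional probability at most $\lambda_{i_s-1}$, and
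$$\Pr[E_1\cap\dots\cap E_k]\le\prod_{s=1}^k\lambda_{i_s-1}.$$

The sum of these products over all increasing index sequences is at most $\Lambda^k/k!$, where
$$\Lambda=\sum_{i<m}\lambda_i\le1+2L\sum_{i=1}^{2^n-1}\frac1i\le1+2Ln\le3Ln.$$
Since $k\ge6\Lambda$, we have $\Lambda^k/k!\le(\mathrm e\Lambda/k)^k\le2^{-k}\le1/16$. Adding the two bounds gives $1/8$. ∎

**Lemma 6.** *For a suitable polynomial $w$ and a random polynomial $h$ of degree less than $w$, the ordering by keys has a chain of length $k$ with probability at most $1/2$.*

*Proof.* First let $h$ be a uniformly random function. It fails to be injective on $X$ with probability at most $2^{2n-1}2^{-n'}\le1/8$. Conditioned on injectivity, the ordering by keys is uniform. By Lemma 5, a chain of length $k$ exists with probability at most $1/4$.

Next regard the existence of a chain as a function of the $n'2^n$ bits in the table of $h$. With $y_0=x_0$, it is expressed by
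$$\bigvee_{y_1,\dots,y_k\in X}\;\bigwedge_{s=1}^k\Big(\kappa(y_{s-1})<\kappa(y_s)\;\wedge\;f_{y_{s-1}}(X_{<y_s})\;\wedge\;\neg f_{y_{s-1}}(X_{\le y_s})\Big),$$
where $X_{<y}=\{x\in X\mid\kappa(x)<\kappa(y)\}$ and $X_{\le y}=X_{<y}\cup\{y\}$.

A comparison of two keys depends on at most $2n'$ table bits, so it has a disjunctive normal form of size $2^{O(n)}$. Substitute these forms for the comparisons and for the inputs of the circuits for the $f_y$. The result has depth at most $d+4$ and size $2^{O(nk+\ell)}$. By Fact 2, there is a polynomial $w(|u|)$ such that any $w$-wise independent table changes the acceptance probability by at most $1/4$.

The values of a random polynomial of degree less than $w$ at up to $w$ distinct points are independent and uniform. Its table is therefore $w$-wise independent, and a chain exists with probability at most $1/2$. ∎

**Theorem 4.** *For $S=\{0,1\}^n$, with $n\ge20$ a multiple of $5$, no randomized algorithm asking at most $2^{n/10-2}$ questions finds an element of $C(S)$ with probability at least $1/2$ for every selection function satisfying cautious monotony, Cut and Or.*

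*Proof.* Put $K=2^{n/5}\ge16$ and $W=K^4$. Partition $S$ uniformly at random into layers $B_1,\dots,B_K$ of size $W$. Call $B_j$ *full* in $T$ if $|T\cap B_j|\ge jW/K$. Let $C(T)$ consist of the $y\in T$ such that no layer with a higher index than that of $y$ is full in $T$.

If no layer is full, then $C(T)=T$. Otherwise $C(T)$ is the nonempty part of $T$ in and above the highest full layer. Deleting rejected elements changes neither this part nor the highest full layer, which gives cautious monotony. Rejection persists in supersets, which gives Cut and Or. Moreover, $C(S)=B_K$.

By averaging, it suffices to bound the success probability of a deterministic algorithm over the random partition. Treat its output $y$ as a last question "$y\in C(S)$?". After padding, it asks exactly $Q\le\sqrt K/2$ questions. We handle a question about $y$ and $T$ in three steps.

1. Reveal the index and the contents of the layer of $y$.
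2. Reveal the lowest hidden layer above it, if there is one.
3. Answer as if no hidden layer were full.

These answers depend only on revealed layers. So, at every stage, the hidden layers form a uniformly random partition of the remaining elements.

We first show that the answers are almost surely correct. After step 1, the numbers $|T\cap B_j|$ for hidden $B_j$ have a common mean. By the inequality of Hoeffding (1963) for sampling without replacement, each deviates from it by more than $W/(2K)$ with probability at most $2\mathrm e^{-K^2/2}$. Suppose that none does. If a layer $B_{j'}$ above $y$ is full and stays hidden, the layer $B_j$ revealed in step 2 has $j<j'$, and
$$|T\cap B_j|\ge(j'-1)W/K\ge jW/K.$$
Then $B_j$ is full too, and ignoring $B_{j'}$ does not affect the answer. Hence some answer is wrong with probability at most $2QK\mathrm e^{-K^2/2}<1/6$.

Call step 1 *lucky* if it reveals a previously hidden layer with index above $K-Q$. At least $K-2Q$ layers are always hidden. So the probability of any lucky step is at most $Q^2/(K-2Q)\le1/3$. Step 2 raises the highest revealed index by at most one. Without a lucky step, this index is thus at most $K-Q+s$ after $s$ questions. The element in the last question then lies in a layer with index at most $K-1$.

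The success probability is therefore less than $1/6+1/3=1/2$. ∎
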